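# The Kantorovich Theorem on the central path: what can be gained by changing the norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypothesis of the Kantorovich Theorem depends on a norm, while Newton's method does not. We determine, up to a constant factor in the worst case, how fast the central path of a monotone linear complementarity problem can be followed when the norm is chosen freely at each iterate.

Consider an arc of the path along which the parameter decreases by a factor $e^T\ge2$. Let $\Lambda$ be its length in the local maximum norm, and let $\Sigma$ be $T$ plus its Sonnevend curvature integral. From a well centered feasible point, an explicit norm gives an algorithm that traverses the arc in $O(\sqrt{\Lambda\Sigma})$ full Newton steps, or simplified Newton steps. In dimension $n$ this is $O(n^{1/8}\Lambda^{3/4}T^{1/4})$. It improves the curvature bound $O(\Sigma)$ by a factor that can be of order $n^{1/8}$.

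Conversely, for all orders of magnitude of $\Lambda\le\Sigma$ there are linear programs on which no choice of norms does better. Here each iterate must satisfy the Kantorovich hypothesis, in one norm, for its own parameter (with a fixed margin) and for the next one.

**Key words.** Linear complementarity problem – Path following – Kantorovich Theorem – Local norm – Curvature integral

## 1. Introduction

The Kantorovich Theorem [7, 4] guarantees the convergence of Newton's method when the length of the first step, multiplied by a Lipschitz constant, is at most $1/2$. Potra [16] turned it into a path following algorithm for monotone linear complementarity problems. At each iterate he decreases the path parameter as far as the hypothesis of the theorem allows, measured in a scaled Euclidean norm. The parameter is then reduced by a factor $e^T$ in $O(\sqrt n\,T)$ iterations.

Potra points out that the choice of norm is essential to his analysis. That choice also makes the algorithm equally slow on all problems, since Corollary 2 of [16] limits the relative decrease of the parameter to $O(n^{-1/2})$. The theorem, however, holds in every norm. We ask what complexity results if the best norm is used at each iterate.

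The answer is a geometric mean. Let $\Lambda$ be the length of the arc to be followed, measured by the largest relative change of a coordinate. Let $\Sigma\ge\Lambda$ be $T$ plus the curvature integral of the arc. For $T\ge\log2$ and a well centered feasible start, we construct norms for which $O(\sqrt{\Lambda\Sigma})$ iterations suffice (Theorem 1). Each iteration takes two full Newton steps, or three simplified ones. We then construct linear programs on which the same two Kantorovich tests require this many iterations, whatever norms are used (Theorem 2). In particular, among arcs with bounded $\Lambda$, the worst case is of order $n^{1/8}$.

The exponent has an algebraic explanation. The path equations are quadratic, and the Taylor coefficients of the path are sums of iterated products of its tangent vector. There is only one commutative way to multiply two or three equal factors, so these products are themselves Taylor coefficients. There are two ways to multiply four factors. The path determines only one combination of them, but every norm has to bound both. In our examples this obstruction also affects Newton's method itself, whose second iterate leaves the positive orthant (Proposition 3).

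The closest earlier results bound the number of predictor-corrector iterations by the curvature integral. They are due to Sonnevend, Stoer and Zhao [19] and Zhao and Stoer [20], with an extension to complementarity problems in [21]. See [11, 13] for the Mizuno–Todd–Ye method. As far as we know, $O(\Sigma)$ is the best previous bound of this kind for methods that use a bounded number of Newton steps per iteration. We gain the factor $\sqrt{\Sigma/\Lambda}$.

We do not improve the worst case bound $O(\sqrt n\,T)$. Nor do we take superlinear steps on long straight parts of the path, so our bound is not comparable with the straight line complexity bounds of [1, 2]. Our lower bound concerns Kantorovich tests for the standard path equations. It does not apply to other ways of recentering, such as the randomized fixed point method of Jiang, Kyng and Zöcklein [6].

Several ideas are borrowed.

- Norms whose unit ball is a convex hull of products go back to Rota and Strang [17]. Rote [18] used invariant polytopes for bilinear maps.
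- Taylor coefficients of the path were used in [12], and norms mixing $\ell_2$ and $\ell_\infty$ in [9].
- Ma, Végh and Vladu [10] recently analyzed pairs of Newton steps in a changing, diagonally weighted norm, in order to improve the dependence on the handicap of a nonmonotone problem.
- The product estimate in Section 4 is of the type introduced by Moser [14].
- Our examples use repeated constraints, as in [5], and several branches of one central curve, as studied in [3].

Section 2 sets up the Kantorovich test in an arbitrary norm. Section 3 contains the new norm and the algorithm. Section 4 estimates the derivatives of the path. The upper and lower bounds are proved in Sections 5 and 6.

Products, quotients and inequalities of vectors are componentwise, and $e$ is the vector of ones. We write $z=(x,s)$ and $h=(h_x,h_s)$ for vectors of $\mathbb R^{2n}$, and $X,S$ for the diagonal matrices defined by $x,s$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

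## 2. The Kantorovich Theorem in an arbitrary norm

Given $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, we consider the problem
$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0 .$$
We assume throughout that it is monotone, meaning that $h_x^Th_s\ge0$ on $\mathcal L=\{h:Qh_x+Rh_s=0\}$. We also assume that $\mathcal F^0=\{z>0:Qx+Rs=b\}$ is nonempty. Put
$$F_\tau(z)=(xs-\tau e,\;Qx+Rs-b).$$
The Jacobian $F'(z)$ does not depend on $\tau$ and is nonsingular for $z>0$. For every positive $r\in\mathbb R^n$ there is a unique $z\in\mathcal F^0$ with $xs=r$, and it depends analytically on $r$ (see [8, 16]). The choice $r=\tau e$ defines the central path $z(\tau)$.

Let $p=\tau x'(\tau)/x(\tau)$ and $q=\tau s'(\tau)/s(\tau)$. Define the speed and the Sonnevend curvature of the path by
$$m(\tau)=\max\{\|p\|_\infty,\|q\|_\infty\},\qquad \sigma(\tau)=\|pq\|_2^{1/2}.$$
For a compact interval $I\subset(0,\infty)$ put
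$$T(I)=\int_I\frac{d\tau}\tau,\qquad \Lambda(I)=\int_I m\,\frac{d\tau}\tau,\qquad \Sigma(I)=\int_I(1+\sigma)\frac{d\tau}\tau .$$
We have $p+q=e$ and $p^Tq\ge0$, hence $\|p\|_2^2+\|q\|_2^2\le n$. If $m>1$, some component of $pq$ has modulus $m(m-1)$. It follows that
$$\tfrac12\le m\le\min\{1+\sigma,\sqrt n\},\qquad \sigma^2\le m\sqrt n. \tag{1}$$
In particular $T/2\le\Lambda\le\Sigma$.

Fix $z\in\mathcal F^0$. Let $\Phi_zr=F'(z)^{-1}(r,0)$ be the solution $h\in\mathcal L$ of $sh_x+xh_s=r$, and define
$$P(h,k)=\tfrac12(h_xk_s+h_sk_x),\qquad B(h,k)=\Phi_zP(h,k),\qquad d(\tau)=\Phi_z(\tau e-xs).$$
Thus $d(\tau)$ is the Newton step for $F_\tau$, and
$$F'(z)^{-1}F_\tau(z+h)=h-d(\tau)+B(h,h),\qquad F'(z+h)=F'(z)\big(\mathrm{Id}+2B(h,\cdot)\big). \tag{2}$$
For any norm on $\mathbb R^{2n}$, the smallest affine invariant Lipschitz constant of $F'$ on a ball about $z$ is therefore
$$\omega(z)=2\max\{\|B(h,k)\|:\|h\|,\|k\|\le1\}>0 .$$
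The Kantorovich hypothesis for $F_\tau$ at $z$ is
$$\kappa(z,\tau):=\omega(z)\|d(\tau)\|\le\tfrac12 .$$

The following definition retains the two tests of Algorithm 1 in [16] and leaves everything else free.

**Definition.** Let $0<\kappa_1<1/2$. A *Kantorovich chain* of level $\kappa_1$ and length $K$ across $[\tau_f,\tau_0]$ consists of parameters $\tau_0>\dots>\tau_{K-1}>\tau_f\ge\tau_K>0$ and, for each $k<K$, a point $z^k\in\mathcal F^0$ and a norm in which
$$\kappa(z^k,\tau_k)\le\kappa_1,\qquad \kappa(z^k,\tau_{k+1})\le\tfrac12 .$$

**Lemma 1.** *Let $z\in\mathcal F^0$, and suppose that $\kappa=\kappa(z,\tau)\le\kappa_1<1/2$ in some norm. Then*
$$\|z(\tau)-z\|\le\frac{1-\sqrt{1-2\kappa}}{\omega(z)}=\frac{2\|d(\tau)\|}{1+\sqrt{1-2\kappa}}. \tag{3}$$
*If also $\kappa(z,(1-\theta)\tau)\le1/2$ for some $\theta\in(0,1)$, then in the same norm*
$$\theta\,\omega(z(\tau))\,\|\tau z'(\tau)\|\le\frac1{1-2\kappa_1}. \tag{4}$$

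*Proof.* For $0\le t\le1$, the map $h\mapsto t\,d(\tau)-B(h,h)$ is a contraction of the closed ball whose radius appears in (3). Its fixed point $h(t)\in\mathcal L$ is continuous in $t$, with $h(0)=0$. The complementarity products of $z+h(t)$ are $(1-t)xs+t\tau e>0$. Hence $z+h(t)$ remains positive, and $z+h(1)=z(\tau)$. This proves (3).

Let $M=\mathrm{Id}+2B(h(1),\cdot)$. By (3), $\|M^{-1}\|\le(1-2\kappa_1)^{-1/2}$. By (2), the bilinear map at $z(\tau)$ is $M^{-1}B$, and
$$\theta\tau z'(\tau)=M^{-1}\big(d(\tau)-d((1-\theta)\tau)\big).$$
The left side of (4) is thus at most $(\kappa_1+\frac12)/(1-2\kappa_1)$. □

## 3. A norm adapted to the path

The iterates will lie in the neighborhood
$$\mathcal N=\{(z,\tau):z\in\mathcal F^0,\ \tau>0,\ \|xs-\tau e\|_2\le\tau/16\}.$$
Fix $(z,\tau)\in\mathcal N$ and write
$$|h|_2=\|h/z\|_2,\qquad |h|_\infty=\|h/z\|_\infty,\qquad \pi(h,k)=\sqrt2\,\|P(h,k)/(xs)\|_2 .$$
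For $h=\Phi_zr$, monotonicity gives
$$\sum_l x_ls_l\big((h_x/x)_l^2+(h_s/s)_l^2\big)\le\sum_l x_ls_l\,(r/(xs))_l^2.$$
Since $15\tau/16\le xs\le17\tau/16$, we obtain
$$|\Phi_zr|_2\le\sqrt{17/15}\;\|r/(xs)\|_2 . \tag{5}$$
Consequently
$$|d(\tau)|_2\le\tfrac1{15}\sqrt{17/15}<\tfrac3{40},\qquad |B(h,k)|_2\le\pi(h,k)\le|h|_\infty|k|_2 . \tag{6}$$

The point of $\mathcal F^0$ with products $(1-t)xs$ has an expansion $z+\sum_{j\ge1}a_jt^j$. By (2),
$$a_1=-\Phi_z(xs),\quad a_2=-B(a_1,a_1),\quad a_3=-2B(a_1,a_2),\quad a_4=-2B(a_1,a_3)-B(a_2,a_2). \tag{7}$$
Define
$$\nu(z)=\max\Big\{\max_{j\le3}|a_j|_\infty^{1/j},\ \max_{i,j\le3,\ i+j\ge4}\pi(a_i,a_j)^{1/(i+j)}\Big\}.$$
The two blocks of $a_1/z$ add up to $-e$, so $\nu=\nu(z)\ge1/2$. Let
$$\mathcal A_j=\{\pm a_j/\nu^j\}\quad(j=1,2,3),\qquad \mathcal A_4=\{h:|h|_2\le1\}.$$
For $1\le i\le4$, let $\|\cdot\|_{[i]}$ be the norm whose unit ball is the convex hull of $\mathcal A_i\cup\dots\cup\mathcal A_4$. Then
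$$|h|_\infty\le\|h\|_{[1]}\le\|h\|_{[2]}\le\|h\|_{[3]}\le\|h\|_{[4]}=|h|_2 .$$
We shall apply the Kantorovich Theorem in the norm $\|\cdot\|_{[1]}$. The other three norms serve to control the residual.

**Lemma 2.** *For $1\le i,j\le4$,*
$$\|B(h,k)\|_{[\min(i+j,4)]}\le\|h\|_{[i]}\|k\|_{[j]}.$$
*If $i+j\ge4$, then also $\pi(h,k)\le\|h\|_{[i]}\|k\|_{[j]}$.*

*Proof.* By convexity and the ordering of the norms, it suffices to consider $h\in\mathcal A_i$ and $k\in\mathcal A_j$. If $i+j\le3$, then (7) shows that $B(h,k)$ lies in the convex hull of $\mathcal A_{i+j}$. If $i+j\ge4$, then $\pi(h,k)\le1$. This follows from the definition of $\nu$ when $i,j\le3$, and from (6) otherwise. By (6) again, $B(h,k)\in\mathcal A_4$. □

**ALGORITHM 1**

> Given $(z^0,\tau_0)\in\mathcal N$ and $0<\tau_f<\tau_0$, set $k\leftarrow0$;
>
> **repeat**
>
> &emsp;Compute $a_1,a_2,a_3$ and $\nu$ at $z^k$;
>
> &emsp;Set $\theta_k\leftarrow1/(8\nu)$ and $\tau_{k+1}\leftarrow(1-\theta_k)\tau_k$;
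>
> &emsp;Obtain $z^{k+1}$ from $z^k$ by two Newton steps for $F_{\tau_{k+1}}$
>
> &emsp;&emsp;(or by three simplified Newton steps, all with the matrix $F'(z^k)$);
>
> &emsp;Set $k\leftarrow k+1$;
>
> **until** $\tau_k\le\tau_f$.

The norm itself is never evaluated. With simplified Newton steps, an iteration costs one factorization and six backsolves.

**Proposition 1.** *All points generated by Algorithm 1, including the intermediate ones, belong to $\mathcal F^0$, and $(z^k,\tau_k)\in\mathcal N$. In the norm $\|\cdot\|_{[1]}$ at $z^k$,*
$$\kappa(z^k,\tau_k)\le\tfrac3{20},\qquad\kappa(z^k,\tau_{k+1})\le\tfrac25 .$$

*Proof.* Let $(z,\tau)\in\mathcal N$, $\theta=1/(8\nu)\le1/4$, and $\tau_+=(1-\theta)\tau$. Lemma 2 gives $\omega(z)\le2$. The Newton step for $F_{\tau_+}$ is $d=(1-\theta)d(\tau)+\theta a_1$, so
$$\|d\|_{[1]}\le\tfrac3{40}+\tfrac18=\tfrac15 .$$
Together with (6), this proves both bounds on $\kappa$. All steps lie in $\mathcal L$, and a displacement $h$ with $\|h\|_{[1]}<1$ preserves positivity.

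The second Newton step $\Delta$ satisfies $\Delta=-B(d,d)-2B(d,\Delta)$. By Lemma 2,
$$\|\Delta\|_{[2]}\le\tfrac1{25}+\tfrac25\|\Delta\|_{[2]},$$
so $\|\Delta\|_{[2]}\le1/15$ and $z+d+\Delta>0$. The complementarity residual at this point is $P(\Delta,\Delta)$. Its Euclidean norm is at most
$$\tfrac{17}{16}\tau\,\pi(\Delta,\Delta)\le\tfrac{17}{16}\cdot\tfrac{\tau}{225}<\tfrac{\tau_+}{16}.$$

The simplified Newton iterates are $z+h_j$, where $h_1=d$ and $h_{j+1}=d-B(h_j,h_j)$. Lemma 2 gives successively
$$\|h_2-h_1\|_{[2]}\le\tfrac1{25},\qquad \|h_3-h_2\|_{[3]}=\|B(h_2+h_1,h_2-h_1)\|_{[3]}\le\tfrac{11}{625}.$$
Hence $\|h_j\|_{[1]}<1$ for $j\le3$, and $\|h_3+h_2\|_{[1]}<1/2$. The residual at $z+h_3$ is $P(h_3+h_2,h_3-h_2)$. By Lemma 2 with $(i,j)=(1,3)$, its Euclidean norm is at most
$$\tfrac{17}{16}\tau\cdot\tfrac12\cdot\tfrac{11}{625}<\tfrac{\tau_+}{16}.\qquad\square$$

## 4. Some technical results

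It remains to bound $\nu$. We first compare the coefficients at a point of $\mathcal N$ with the speed and curvature of the central path.

**Lemma 3.** *If $(z,\tau)\in\mathcal N$, then $|a_1|_\infty\le2m(\tau)$ and $|a_2|_2\le4(1+\sigma(\tau))^2$.*

*Proof.* Put $h=z(\tau)-z$ and $\bar a=-\tau z'(\tau)$. In the norm $|\cdot|_2$, (6) gives $\omega(z)\le2$ and $\kappa(z,\tau)\le3/20$. By (3), $|h|_2\le1/10$, and therefore $|\bar a|_\infty\le1.1\,m$.

Since $F'(z+h)\bar a=-(\tau e,0)$, equation (2) yields
$$\bar a+2B(h,\bar a)=a_1-d(\tau).$$
Using (6) and $m\ge1/2$, we get $|a_1-\bar a|_2\le\frac3{40}+0.22\,m\le m/2$. Thus $|a_1|_\infty\le1.6\,m$. Finally $P(\bar a,\bar a)=\tau pq$, so
$$|a_2|_2\le\pi(a_1,a_1)\le\pi(\bar a,\bar a)+\pi(a_1+\bar a,a_1-\bar a)\le2\sigma^2+2m^2 .$$
Now use (1). □

For a smooth scalar function $\psi$ on $[0,1]$, let
$$[\psi]=\big(\|\psi\|_{L^2}^2+\|\psi^{(5)}\|_{L^2}^2\big)^{1/2}.$$
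We need the following classical one-dimensional Sobolev and Gagliardo–Nirenberg inequalities [15]:
$$\|\psi^{(j)}\|_{L^\infty}\le C[\psi]\qquad(0\le j\le4), \tag{8}$$
$$\|\psi^{(j)}\|_{L^{10/j}}\le C\|\psi\|_{L^\infty}^{1-j/5}[\psi]^{j/5}\qquad(0\le j\le5), \tag{9}$$
$$\|\psi^{(j)}\|_{L^\infty}\le C\|\psi\|_{L^\infty}^{1-j/4}[\psi]^{j/4}\qquad(1\le j\le3). \tag{10}$$
The last one is the Landau–Kolmogorov inequality on an interval, combined with (8). We apply these inequalities to one coordinate at a time, so the constants do not depend on $n$.

The next result is the main estimate. On an arc where no coordinate changes much, it bounds $\nu$ at every point by an integral of the curvature.

**Proposition 2.** *There are absolute constants $\varepsilon,C>0$ with the following property. If $0<\Lambda(I)\le\varepsilon$, $\tau\in I$ and $(z,\tau)\in\mathcal N$, then*
$$\nu(z)\le C\,\frac{(1+\Sigma(I))^{1/2}}{T(I)} .$$

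*Proof.* We take $\varepsilon\le1/6$ and decrease it once below. Let $I=[\rho_0-\delta,\rho_0]$ and $\rho=\rho(t)=\rho_0-t\delta$ for $0\le t\le1$. Let $Z(t)\in\mathcal F^0$ be the point with products $(\rho/\tau)xs$. Then $(Z(t),\rho(t))\in\mathcal N$ for all $t$, and this curve passes through $z$. Write
$$U(t)=Z(t)/Z(0)-e=(u(t),v(t)).$$
If $a_j$ denotes the coefficient (7) at $Z(t)$, then
$$U^{(j)}(t)=j!\,(\delta/\rho)^j\,a_j/Z(0). \tag{11}$$
By Lemma 3, each coordinate of $\log Z$ varies by at most $2\varepsilon$. Hence $\|U\|_\infty\le3\varepsilon\le1/2$.

Put $V(t)=U(t)-tU(1)=(\tilde u(t),\tilde v(t))$. Then $V(0)=V(1)=0$ and $\|V\|_\infty\le6\varepsilon$. Define
$$E_l^2=[\tilde u_l]^2+[\tilde v_l]^2,\qquad E^2=\sum_{l=1}^nE_l^2 .$$

*Step 1: the fifth derivative.* The identity $(e+u)(e+v)=(\rho/\rho_0)e$ gives $u^{(5)}+v^{(5)}=-(uv)^{(5)}$. Since $Z^{(5)}(t)\in\mathcal L$, inequality (5) at $Z(0)$ shows that, for every $t$,
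$$\|V^{(5)}(t)\|_2\le\sqrt2\,\|(uv)^{(5)}(t)\|_2 .$$
Now
$$u_lv_l=t^2u_l(1)v_l(1)+t\big(u_l(1)\tilde v_l+v_l(1)\tilde u_l\big)+\tilde u_l\tilde v_l .$$
The fifth derivative of the first term vanishes. That of the second has $L^2$ norm at most $C\varepsilon E_l$, by (8). For the third, Hölder's inequality and (9) give
$$\|\tilde u_l^{(j)}\tilde v_l^{(5-j)}\|_{L^2}\le\|\tilde u_l^{(j)}\|_{L^{10/j}}\|\tilde v_l^{(5-j)}\|_{L^{10/(5-j)}}\le C\varepsilon E_l\qquad(0\le j\le5).$$
Summing the squares over $l$, we find $\int_0^1\|V^{(5)}\|_2^2\,dt\le C\varepsilon^2E^2$. Fix $\varepsilon$ so that $C\varepsilon^2\le1/2$. Then
$$E^2\le2\int_0^1\|V\|_2^2\,dt. \tag{12}$$

*Step 2: the curvature controls $E$.* As $V$ vanishes at both endpoints, $\|V(t)\|_2\le\int_0^1\|V''\|_2\,dt$. Also $\|V''(t)\|_2\le CE$ for all $t$, by (8). Thus (12) gives
$$E\le C\int_0^1\|V''\|_2\,dt\le CE^{1/2}\int_0^1\|V''\|_2^{1/2}\,dt .$$
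By (11) and Lemma 3, $\|V''\|_2^{1/2}\le C(\delta/\rho)(1+\sigma(\rho))$. It follows that
$$E^{1/2}\le C\,\Sigma(I). \tag{13}$$

*Step 3: $E$ controls $\nu$.* Let $U_l=(u_l,v_l)$ and $V_l=(\tilde u_l,\tilde v_l)$, and denote the length of a vector of $\mathbb R^2$ by $|\cdot|$. By (8) and (10),
$$|V_l^{(j)}|\le C\min\{E_l,E_l^{j/4}\}\qquad(j=1,2,3).$$
For $j=2,3$ this is also a bound on $|U_l^{(j)}|$. For $j=1$ it gives $|U_l'|\le C(1+E_l^{1/4})$. Hence, for $i,j\le3$,
$$|U_l^{(j)}|\le C(1+E)^{j/4},\qquad |U_l^{(i)}|\,|U_l^{(j)}|\le CE_l^{(i+j)/4}\quad\text{if }i+j\ge4 .$$
In the case $(i,j)=(1,3)$ we used $(1+E_l^{1/4})\min\{E_l,E_l^{3/4}\}\le2E_l$.

For $i+j\ge4$, the vector with components $E_l^{(i+j)/4}$ has Euclidean norm at most $E^{(i+j)/4}$. By (11) and $Z(t)\ge Z(0)/2$, we conclude that
$$(\delta/\rho)\,\nu(Z(t))\le C(1+E)^{1/4}.$$
Finally $T(I)\le2\varepsilon$, so $\delta/\rho\ge1-e^{-T(I)}\ge T(I)/2$. Together with (13), this proves the claim. □

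## 5. Complexity of the algorithm

**Theorem 1.** *Let the problem be monotone, let $(z^0,\tau_0)\in\mathcal N$, and let $I=[\tau_f,\tau_0]$ with $0<\tau_f\le\tau_0/2$. Either version of Algorithm 1 stops after at most*
$$C\sqrt{\Lambda(I)\,\Sigma(I)}$$
*iterations, where $C$ is an absolute constant. Its iterates form a Kantorovich chain of level $3/20$ across $I$, and its last point has complementarity gap at most $\frac{17}{16}n\tau_f$.*

*Proof.* Divide $I$ into $M=\lceil\Lambda(I)/\varepsilon\rceil$ intervals $I_1,\dots,I_M$ with $\Lambda(I_l)\le\varepsilon$. If $\tau_k\in I_l$, then Propositions 1 and 2 give
$$\log(\tau_k/\tau_{k+1})\ge\theta_k\ge c\,T(I_l)\,(1+\Sigma(I_l))^{-1/2}.$$
So at most $1+C(1+\Sigma(I_l))^{1/2}$ iterations start in $I_l$. By the Cauchy–Schwarz inequality, the total is at most
$$M+C\sqrt{M(M+\Sigma(I))}.$$
Since $\Lambda(I)\ge\frac12\log2$, we have $M\le C\Lambda(I)\le C\Sigma(I)$, and the bound follows. The remaining claims follow from Proposition 1. □

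**Corollary 1.** *Under the hypotheses of Theorem 1, the number of iterations is $O(n^{1/8}\Lambda^{3/4}T^{1/4})$. In particular it is $O(\sqrt n\,T)$, and it is $O(n^{1/8}T)$ for any family of arcs with $\Lambda=O(T)$.*

*Proof.* By (1), $1+\sigma\le3n^{1/4}\sqrt m$. Hence $\Sigma\le3n^{1/4}\sqrt{\Lambda T}$. Also $\Lambda\le\sqrt n\,T$. □

## 6. A lower bound for all norms

Let $(\beta_1,\beta_2,\beta_3)=(0,1,3)$ and $f=(1,1,1,-3)^T$. Put $\epsilon_{ji}=1$ for $i\le j$ and $\epsilon_{ji}=-1$ for $i>j$. For an integer $N\ge1$, let $\mathrm{LP}_N$ be the problem of minimizing $Ne^Ty$ over $y\in\mathbb R^4$ subject to
$$\epsilon_{ji}(y_j-\beta_i)\ge0\quad(i,j=1,2,3),\qquad y_4\ge0, \tag{14}$$
$$1\pm\sqrt N\,(f^Ty-4)\ge0. \tag{15}$$
Each of the ten constraints (14) is listed $N$ times, and each of the two constraints (15) once. We index the latter by $\pm$.

Write the slacks as $s=Gy-g$. The multipliers satisfy $G^Tx=Ne$. This is a monotone complementarity problem of dimension $n=10N+2$, with
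$$\mathcal L=\{h:G^Th_x=0,\ h_s\in\operatorname{range}G\}.$$

We first find its central path. Let $\chi(y)=y(y-1)(y-3)$. The cubic $\chi-\tau\chi'$ has one root $y_j(\tau)$ in each of the intervals $(0,1)$, $(1,3)$, $(3,\infty)$. These roots satisfy
$$\sum_{i=1}^3\xi_{ji}=1,\quad\text{where }\xi_{ji}=\frac\tau{y_j-\beta_i},\qquad\text{and}\qquad y_1+y_2+y_3=4+3\tau .$$
The last identity is Vieta's formula. With $y_4=\tau$ we get $f^Ty=4$, so $s_\pm=1$.

Take $x=\tau/s$. The two constraints (15) then cancel in $G^Tx$, and $G^Tx=Ne$. We have therefore found the central path. Its components for the constraints (14) do not depend on $N$, and
$$s_\pm(\tau)=1,\qquad x_\pm(\tau)=\tau. \tag{16}$$

Put $W_j=\sum_i\xi_{ji}^2\ge1/3$ for $j\le3$, and $W_4=1$. Differentiation gives $y_j'=1/W_j$, and hence $\sum_{j\le3}1/W_j=3$.

**Lemma 4.** *On the central path of $\mathrm{LP}_N$ we have $m\le3$ and $\sigma^4\le CN\min\{\tau^2,\tau^{-2}\}$.*

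*Proof.* For the constraints involving $\beta_i$, the components of $q$ are
$$q_{ji}=\frac{\tau y_j'}{y_j-\beta_i}=\frac{\xi_{ji}}{W_j},$$
so $|q_{ji}|\le\sqrt3$. All other components of $q$ equal $0$ or $1$. As $p=e-q$, this proves $m\le3$.

Near $\tau=0$, the root $y_j=\beta_j+\tau+O(\tau^2)$ is analytic, so $q_{ji}(1-q_{ji})=O(\tau)$. Near infinity, $y_1$ and $y_2$ are analytic in $1/\tau$ and tend to the zeros of $\chi'$, while $y_3=3\tau+4-y_1-y_2$. Hence $q_{ji}(1-q_{ji})=O(1/\tau)$. □

By (16), the $s_\pm$ components of every coefficient $a_j$ at $z(\tau)$ vanish. The next lemma shows that one of the two terms of $a_4$ in (7) is nevertheless large in these components.

**Lemma 5.** *Let $D=B(a_2,a_2)$ at the point $z(\tau)$ of $\mathrm{LP}_N$. The components of $D$ for the constraints (14) are continuous in $\tau$ and independent of $N$. The remaining components are*
$$D_{s,\pm}=\pm\sqrt N\,\phi(\tau),\qquad D_{x,\pm}=\mp\tau\sqrt N\,\phi(\tau),$$
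*where $\phi$ is continuous, independent of $N$, and satisfies $\phi(\tau)=-\frac59\tau^4+O(\tau^5)$ as $\tau\to0$.*

*Proof.* For any $r$, the vector $h=\Phi_zr$ is given by
$$G^TS^{-1}XG\,\eta=G^TS^{-1}r,\qquad h_s=G\eta,\qquad h_x=(r-xh_s)/s. \tag{17}$$
At $z(\tau)$ the matrix is $N(H+2\tau ff^T)$, where $H=\tau^{-1}\operatorname{diag}(W_j)$. Note that $f^TH^{-1}f=12\tau$.

Take $r=P(a_2,a_2)=\frac14\tau^4x''s''$. It vanishes for the constraints (15) and for $y_4\ge0$. Thus $G^TS^{-1}r=N\gamma$, where
$$\gamma_j=\tfrac14\tau^3y_j''\sum_i\xi_{ji}\xi_{ji}''\quad(j\le3),\qquad\gamma_4=0 .$$
So $\eta$ does not depend on $N$. The asserted formulas hold with
$$\phi=f^T\eta=\frac{f^TH^{-1}\gamma}{1+24\tau^2}=\frac{\tau^4}{4(1+24\tau^2)}\sum_{j=1}^3\frac{y_j''}{W_j}\sum_{i=1}^3\xi_{ji}\xi_{ji}'' .$$

Let $\lambda_j=\sum_{i\ne j}(\beta_j-\beta_i)^{-1}$ and $\mu_j=\sum_{i\ne j}(\beta_j-\beta_i)^{-2}$. For $i\ne j$,
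$$\xi_{ji}=\frac\tau{\beta_j-\beta_i}-\frac{\tau^2}{(\beta_j-\beta_i)^2}+O(\tau^3).$$
Therefore $\xi_{jj}=1-\lambda_j\tau+\mu_j\tau^2+O(\tau^3)$, and
$$y_j=\beta_j+\tau/\xi_{jj}=\beta_j+\tau+\lambda_j\tau^2+O(\tau^3).$$
At $\tau=0$ we thus have $W_j=1$, $y_j''=2\lambda_j$ and $\sum_i\xi_{ji}\xi_{ji}''=2\mu_j$. The coefficient of $\tau^4$ in $\phi$ is
$$\sum_j\lambda_j\mu_j=-\frac43\cdot\frac{10}9+\frac12\cdot\frac54+\frac56\cdot\frac{13}{36}=-\frac59 .\qquad\square$$

Fix $\tau_*\le1/10$ so small that $\phi$ has no zero on $J=[\tau_*/2,\tau_*]$, and put $\phi_0=\min_J|\phi|$. Both $\tau_*$ and $\phi_0$ are absolute constants.

**Lemma 6.** *For all sufficiently large $N$ and all $\tau\in J$, there is a real $t$ with $|t|\le2/(\phi_0\sqrt N)$ such that $F'(z(\tau)+tD)$ is singular.*

*Proof.* Take $t=\zeta/(\phi\sqrt N)$ with $1<\zeta\le2$. At $z(\tau)+tD$ we have $s_\pm=1\pm\zeta$ and $x_\pm=\tau(1\mp\zeta)$. The other components change by $O(N^{-1/2})$, uniformly on $J$.

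For large $N$, no component of $s$ vanishes at this point, and
$$G^TS^{-1}XG=N\Big(\tilde H-2\tau\,\frac{\zeta^2+1}{\zeta^2-1}\,ff^T\Big),$$
where $\tilde H$ is diagonal, continuous in $\zeta$, and $H/2\le\tilde H\le2H$. The determinant has the sign of
$$1-2\tau\,\frac{\zeta^2+1}{\zeta^2-1}\,f^T\tilde H^{-1}f .$$
This expression tends to $-\infty$ as $\zeta\downarrow1$. At $\zeta=2$ it is at least $1-80\tau^2>0$. So for some $\zeta$ the matrix has a null vector $\eta\ne0$. Then $k=(-S^{-1}XG\eta,\,G\eta)$ is a nonzero vector of $\mathcal L$ with $sk_x+xk_s=0$. □

**Theorem 2.** *Let $0<\kappa_1<1/2$. There is an $N_0=N_0(\kappa_1)$ with the following property. For all integers $L\ge1$ and $N\ge N_0$, there are a linear program with $n=L(10N+2)$ inequalities and an interval $I$ such that*
$$T(I)=L\log2,\qquad\Lambda(I)\le3L,\qquad\Sigma(I)\le CLN^{1/4},$$
*and every Kantorovich chain of level $\kappa_1$ across $I$ has length at least*
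$$c\,(1-2\kappa_1)\,LN^{1/8}.$$

*Proof.* Take $L$ copies of $\mathrm{LP}_N$ in separate variables, and multiply the objective of copy $l$ by $2^{-l}$, for $0\le l<L$. The central point of copy $l$ at $\tau$ is $(2^{-l}x(2^l\tau),\,s(2^l\tau))$. Let $I=[2^{-L}\tau_*,\tau_*]$. Lemma 4 gives $m\le3$ and
$$\sigma^4\le CN\sum_l\min\{(2^l\tau)^2,(2^l\tau)^{-2}\}\le CN .$$
This proves the bounds on $\Lambda$ and $\Sigma$.

Let $\tau\in I$, and form $a_1,a_2$ and $D=B(a_2,a_2)$ at the central point $z(\tau)$ of the whole problem. For some $l$ we have $2^l\tau\in J$. Rescaling $x$ and $\tau$ by a common factor commutes with the construction of $D$, and the Jacobian is block diagonal. Lemma 6 therefore gives a $t$ with $|t|\le2/(\phi_0\sqrt N)$ for which $F'(z(\tau)+tD)$ is singular.

Now take any norm, and write $\omega=\omega(z(\tau))$. By (2), singularity forces $\omega|t|\,\|D\|\ge1$. On the other hand,
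$$\|D\|\le\frac\omega2\|a_2\|^2\le\frac{\omega^3}8\|a_1\|^4 .$$
Since $a_1=-\tau z'(\tau)$, we obtain
$$\omega\,\|\tau z'(\tau)\|\ge(4\phi_0)^{1/4}N^{1/8}.$$

By (4), each step $\tau_{k+1}=(1-\theta_k)\tau_k$ of a chain satisfies
$$\theta_k\le\frac{CN^{-1/8}}{1-2\kappa_1}.$$
Choose $N_0$ so that Lemma 6 applies and this bound is at most $1/2$. Then $\log(\tau_k/\tau_{k+1})\le2\theta_k$. Summing over $k$ completes the proof. □

**Corollary 2.** *Fix $3/20\le\kappa_1<1/2$. There is a $C_1=C_1(\kappa_1)$ such that the following holds for all $1\le A\le A'$. Among monotone problems and intervals with*
$$T\ge\log2,\qquad \Lambda\le C_1A,\qquad \Sigma\le C_1A',$$
*the worst case length of a shortest Kantorovich chain of level $\kappa_1$ is $\Theta(\sqrt{AA'})$. The implied constants depend only on $\kappa_1$, and the lower bound is attained by linear programs.*

*Proof.* For the upper bound apply Theorem 1, starting on the central path. For the lower bound apply Theorem 2 with $L=\lceil A\rceil$ and $N=\max\{N_0,\lceil(A'/A)^4\rceil\}$. □

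For $L=1$ the programs of Theorem 2 have four variables, and the path has bounded speed. To halve the parameter across $J$ takes $\Theta(\sqrt n)$ iterations in the norm of [16], and $\Theta(n^{1/8})$ iterations in the best norms.

We finish by showing that on these programs the limit $n^{-1/8}$ on the step belongs to Newton's method, and not only to the Kantorovich test.

**Proposition 3.** *There is an absolute constant $\theta_0>0$ with the following property. In $\mathrm{LP}_N$, start at $z(\tau)$ with $\tau\in J$, and take the target $(1-\theta)\tau$, where*
$$(2/\phi_0)^{1/4}N^{-1/8}\le\theta\le\theta_0 .$$
*Then neither the second Newton iterate nor the third simplified Newton iterate is positive.*

*Proof.* By (7), the third simplified iterate is exactly
$$z(\tau)+\theta a_1+\theta^2a_2+\theta^3a_3-\theta^4D .$$
Its slacks for (15) are $1\mp\theta^4\sqrt N\phi$, and one of them is negative.

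The first Newton iterate $z(\tau)+\theta a_1$ has $s_\pm=1$ and $x_\pm=(1-\theta)\tau$. The second step $\Delta$ solves (17) at this point with $r=-\theta^2P(a_1,a_1)$, which vanishes for the constraints (15). After division by $N$, the system for $\eta$ does not contain $N$. So $\Delta_{s,\pm}=\pm\sqrt Nf^T\eta$, where $\eta$ is independent of $N$ and analytic in $(\theta,\tau)$ near $\{0\}\times J$.

From $\Delta+2\theta B(a_1,\Delta)=\theta^2a_2$ and (7), the Taylor series of $\Delta$ begins with
$$\theta^2a_2+\theta^3a_3+\theta^4(a_4+D).$$
Hence $f^T\eta=\theta^4\phi+O(\theta^5)$, uniformly in $N$ and $\tau\in J$. If $\theta_0$ is small enough, then $|\Delta_{s,\pm}|>\frac12\phi_0\theta^4\sqrt N\ge1$, and again one slack is negative. □
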